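\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\En}{\mathcal{E}}
\let\O\undefined
\DeclareMathOperator{\O}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\tdist}{\widetilde{\dist}}
\newcommand{\tdiam}{\widetilde{\diam}}

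\begin{document}
\title{Farthest flags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We ask how far apart two real flags can be in the two metrics that Lai, Lim and Ye obtain by embedding a flag manifold into a product of Grassmannians. The embeddings differ by one redundant factor, yet they give opposite answers. Take flags with sufficiently many steps of equal size, whose largest subspace has at most half the ambient dimension. Under the classical embedding, two flags are farthest apart exactly when their largest subspaces coincide and their steps are permuted cyclically. Under the modified embedding, they are farthest apart exactly when their largest subspaces are orthogonal. We compute both diameters. The main tool is a sharp bound for the smallest logarithm in a coset of a block diagonal subgroup of $\O(n)$.
\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
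\tableofcontents

\section{Introduction}
Fix integers $0=n_0<n_1<\dots<n_d<n_{d+1}=n$. A point $\f$ of $\Flag(n_1,\dots,n_d;n)$ is a chain $\V_1\subset\dots\subset\V_d\subset\R^n$ with $\dim\V_j=n_j$. Equivalently, it is an orthogonal decomposition $\R^n=\W_1\oplus\dots\oplus\W_{d+1}$ with $\V_j=\W_1\oplus\dots\oplus\W_j$. We set
\[
\boxed{m_j\coloneqq n_j-n_{j-1},\qquad N\coloneqq n_d,\qquad \mu\coloneqq\max_{j\le d}m_j,\qquad m\coloneqq\max_{j\le d+1}m_j.}
\]
Lai, Lim and Ye \cite{LLY22} study the \emph{classical embedding} $\f\mapsto(\W_1,\dots,\W_d)$ and the \emph{modified embedding} $\f\mapsto(\W_1,\dots,\W_{d+1})$ into products of Grassmannians, and they find the geodesics of the induced metrics $g^e$ and $\tilde g^e$. Which flags are farthest from a given one, and does the answer depend on the redundant factor $\W_{d+1}$?

We divide both metrics by $8$, and write $\dist,\diam$ for the distance and diameter of the first and $\tdist,\tdiam$ for those of the second. We call $(\W'_j)_{j\in I}$ a \emph{$k$-shift} of $(\W_j)_{j\in I}$ if $I$ has a partition $(I_a)_{a\in\mathbb{Z}/k}$ such that
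\[
\bigoplus_{j\in I_a}\W'_j=\bigoplus_{j\in I_{a+1}}\W_j,\qquad a\in\mathbb{Z}/k.
\]
A $k$-shift exists if and only if the numbers $(m_j)_{j\in I}$ can be split into $k$ groups of equal sum.

\begin{theorem}[classical embedding]\label{thm:classical}
Let $n\ge 2N$.
\begin{enumerate}[\upshape(i)]
\item We have $\frac{\pi^2}{3}\bigl(N-\frac{(2\mu-1)^2}{N}\bigr)\le\diam^2\le\frac{\pi^2}{3}N$.
\item Suppose that $N\ge 2000\mu$, or that $\mu=1$ and $N\ge27$. Then any two flags satisfy
\[
\dist(\f,\f')^2\le\frac{\pi^2}{3}\Bigl(N-\frac{\mu^2}{N}\Bigr),
\]
with equality if and only if $\mu$ divides $N$ and $(\W'_j)_{j=1}^d$ is an $(N/\mu)$-shift of $(\W_j)_{j=1}^d$. In particular, equality forces $\V'_d=\V_d$.
\end{enumerate}
\end{theorem}

\begin{theorem}[modified embedding]\label{thm:modified}\leavevmode
\begin{enumerate}[\upshape(i)]
\item Every flag manifold satisfies
\[
\frac{\pi^2}{3}\Bigl(n-\frac{(2m-1)^2}{n}\Bigr)\le\tdiam{}^2\le\frac{\pi^2}{3}\Bigl(n-\frac{m^2}{n}\Bigr).
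\]
A pair $\f,\f'$ attains the upper bound if and only if $m$ divides $n$ and $(\W'_j)_{j=1}^{d+1}$ is an $(n/m)$-shift of $(\W_j)_{j=1}^{d+1}$.
\item If $n\ge2N$, then $\tdiam{}^2=\pi^2N/2$, and a pair attains it if and only if $\V'_d\perp\V_d$.
\end{enumerate}
\end{theorem}

For $d=1$ the diameter follows from the principal angle formula \cite{Wong67}. For $d\ge2$ the geodesics of $\tilde g^e$ are described in \cite{YWL19,RP23}, but no closed formula for the distance is available. The closest work known to us is that of Agrachev and Chambrion \cite{AC06}, who compute diameters of the complex flag manifolds $G/T$ in order to bound controllability times. The cyclic shift of a complex basis also appears in the quantum speed limits of \cite{NMBHS22}. In both works one may vary continuous phases. For a real complete flag only signs are available. Choosing signs so as to control the Cayley transform of an orthogonal matrix is the subject of \cite{Kahan06,ODorney14,Biborski26}. We know of no earlier determination of the diameter of $g^e$ for $d\ge2$.

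\section{Preliminaries}
Throughout, $\lVert\cdot\rVert$ is the Euclidean or Frobenius norm, a \emph{contraction} is a matrix of spectral norm at most one, and $D_w\coloneqq\diag(w)$.

\subsection{the two distances}
Represent $\f$ by $V\in\O(n)$ whose $j$-th block of columns spans $\W_j$, and let $Y$ consist of the first $N$ columns of $V$. Suppose $\dot V=V\Lambda$, where $\Lambda\in\mathfrak{so}(n)$ has zero diagonal blocks. According to \cite[Sections~3 and~4]{LLY22}, the squared speed of $\f$ is $8\lVert\dot Y\rVert^2$ for $g^e$ and $8\lVert\dot V\rVert^2$ for $\tilde g^e$. Our two metrics are therefore the quotients of the Frobenius metrics on the Stiefel manifold $\St(N,n)=\{Y\in\R^{n\times N}:Y^\tp Y=I\}$ and on $\O(n)$.

For an orthogonal matrix $U$ with eigenvalues $e^{i\theta_j}$, $\lvert\theta_j\rvert\le\pi$, put $\En(U)\coloneqq\sum_j\theta_j^2$. If $\det U=1$, this is the squared distance from $I$ to $U$. With $H_l\coloneqq\O(m_1)\times\dots\times\O(m_l)$ we obtain
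\begin{align}
\dist(\f,\f')&=\min\{\dist_{\St}(Y,Y'K):K\in H_d\},\label{eq:dist}\\
\tdist(\f,\f')^2&=\min\{\En(QK):K\in H_{d+1},\ \det(QK)=1\},\qquad Q=V^\tp V'.\label{eq:tdist}
\end{align}

\subsection{eigenangles and determinants}
For a real square contraction $A$, define
\[
\Phi(A)\coloneqq\int_0^1\log\det(I+rA)\,\frac{dr}{r}=\sum_{j\ge1}\frac{(-1)^{j-1}}{j^2}\tr(A^j).
\]
The Fourier series $\theta^2=\frac{\pi^2}{3}+4\sum_{j\ge1}(-1)^jj^{-2}\cos j\theta$ on $[-\pi,\pi]$ gives
\begin{equation}\label{eq:energy}
\En(U)=\frac{\pi^2}{3}n-4\Phi(U),\qquad U\in\O(n).
\end{equation}
We will repeatedly use that $\int_0^1\log(1+r^k)\,dr/r=\pi^2/(12k)$ for $k>0$.

\begin{lemma}[vanishing traces]\label{lem:traces}
Let $U\in\O(n)$ and let $k\ge1$ be an integer. If $\tr(U^j)=0$ for $1\le j<k$, then $\En(U)\ge\frac{\pi^2}{3}n(1-k^{-2})$.
\end{lemma}
\begin{proof}
The image of the unit disc under $\log(1+z)$ is the convex set $\{u+iv:\lvert v\rvert<\pi/2,\ u<\log(2\cos v)\}$. Hence $\frac1n\sum_j\log(1+ze^{i\theta_j})=\log(1+\phi(z))$ for a holomorphic self-map $\phi$ of the disc. By hypothesis $\phi$ vanishes to order at least $k$ at $0$. The Schwarz lemma gives $\log\det(I+rU)\le n\log(1+r^k)$, and we conclude by \eqref{eq:energy}.
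\end{proof}

\subsection{functions on the discrete cube}
Let $\E_0$ be the uniform mean on $\Omega=\{\pm1\}^p$. A \emph{density} is a function $f\ge0$ with $\E_0f=1$, and $\E_f$ is the mean with respect to it, taken over its support. Every vector-valued function on $\Omega$ has an expansion $g(x)=\sum_S\hat g(S)x^S$, where $x^S=\prod_{i\in S}x_i$.

Fix positive integer \emph{weights} $L_1,\dots,L_p$, all equal to one unless stated otherwise. Put $L(S)=\sum_{i\in S}L_i$, $\lvert L\rvert=\sum_iL_i$ and $z\cdot x=(z^{L_1}x_1,\dots,z^{L_p}x_p)$. For $0<r<1$, the noise operator is
\[
T_rg(x)=\sum_Sr^{L(S)}\hat g(S)x^S=\E_0\bigl[T_r(x,\cdot)g\bigr],\qquad T_r(x,y)=\prod_i(1+r^{L_i}x_iy_i)>0.
\]
If $g$ is a multi-affine polynomial, then $T_rg(x)=g(r\cdot x)$.

The next lemma is a form of the Schur test. It is close in spirit to the theorem of Leinster and Meckes \cite{LM16} that maximum diversity does not depend on its order, which suggested it.

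\begin{lemma}\label{lem:schur}
Let $f$ be a density and let $\Xi:\Omega\to\R^M$ satisfy $\langle\Xi(x),\Xi(y)\rangle>0$ for all $x,y$. Put $\rho=\langle\Xi,T_r(f\Xi)\rangle$. Then every $\Psi:\Omega\to\mathbb{C}^M$ satisfies
\[
\E_f\frac{\lvert\langle\Xi,\Psi\rangle\rvert^2}{\rho}\le\sum_Sr^{-L(S)}\lVert\hat\Psi(S)\rVert^2.
\]
\end{lemma}
\begin{proof}
Call the two sides $a$ and $b$. Take inner products conjugate-linear in the first argument, and put $u=\langle\Xi,\Psi\rangle/\rho$. Then $a=\E_f[\rho\lvert u\rvert^2]=\E_0\langle fu\Xi,\Psi\rangle$. By Parseval and Cauchy--Schwarz,
\[
a^2\le b\,\E_0\langle fu\Xi,T_r(fu\Xi)\rangle=b\cdot4^{-p}\sum_{x,y}T_r(x,y)\langle\Xi(x),\Xi(y)\rangle f(x)f(y)\,\overline{u(x)}u(y).
\]
The coefficients in the sum are nonnegative and symmetric. Replacing $\overline{u(x)}u(y)$ by $\frac12(\lvert u(x)\rvert^2+\lvert u(y)\rvert^2)$ therefore gives $a^2\le ba$.
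\end{proof}

Taking $\Xi=1$ and applying Jensen's inequality, we get for every positive function $\psi$
\begin{equation}\label{eq:scalar}
\E_f\log T_rf\ge2\,\E_f\log\psi-\log\sum_Sr^{-L(S)}\hat\psi(S)^2.
\end{equation}
The choice $\psi=1$ gives
\begin{equation}\label{eq:zero}
\E_f\log T_rf\ge0,\quad\text{with equality only if }f\equiv1.
\end{equation}
Indeed, equality forces $T_rf=1$ on the support of $f$. Then $\sum_Sr^{L(S)}\hat f(S)^2=\E_fT_rf=1$, and $\hat f(\varnothing)=1$ leaves no room for other coefficients.

\section{Small logarithms in a coset of a block diagonal group}
In this section $n=p+m$ with $p,m\ge1$ arbitrary, and
\[
Q=\begin{bmatrix}A&B\\C&E\end{bmatrix}\in\O(n),\qquad A\in\R^{p\times p},\quad E\in\R^{m\times m}.
\]
By \eqref{eq:energy}, we want a block diagonal $K$ that makes $\det(I+rQK)$ large on average over $r$. We draw $K$ from one distribution that does not depend on $r$.

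\subsection{a random block diagonal matrix}
For $w\in\mathbb{C}^p$ define
\[
f(w)=\det(I+AD_w),\qquad\Theta(w)=E-CD_w(I+AD_w)^{-1}B.
\]
Thus $\Theta$ is the usual transfer function of a unitary colligation. Taking a Schur complement gives
\begin{equation}\label{eq:complement}
\det\bigl(I+Q(D_w\oplus M)\bigr)=f(w)\det(I+\Theta(w)M),\qquad M\in\R^{m\times m}.
\end{equation}
Since $A$ is a contraction, the multi-affine polynomial $f$ has no zeros in the open unit polydisc. As $f(0)=1$, it is positive on $(-1,1)^p$ and is a density on $\Omega$. For $x\in\Omega$ put $f_x(z)=f(z\cdot x)$ and $\Theta_x(z)=\Theta(z\cdot x)$.

\begin{lemma}\label{lem:transfer}
Each $\Theta_x$ is holomorphic near the closed unit disc, contractive on it, and unitary on the unit circle. Writing $\Theta(x)\coloneqq\Theta_x(1)\in\O(m)$, we have $\E_f\tr\bigl(\Theta(x)^\tp\Theta_x'(1)\bigr)\le\lvert L\rvert$.
\end{lemma}
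\begin{proof}
Let $f(w)\ne0$, $v\in\mathbb{C}^m$ and $u=(I+AD_w)^{-1}Bv$. Then $Q$ maps $(-D_wu,v)$ to $(u,\Theta(w)v)$, so
\[
\lVert v\rVert^2-\lVert\Theta(w)v\rVert^2=\lVert u\rVert^2-\lVert D_wu\rVert^2.
\]
Hence the rational function $\Theta_x$ is contractive on the open disc, has no poles on the circle, and is unitary there. Next,
\[
f(w)\det\Theta(w)=\det\bigl(Q(D_w\oplus I)+(I\oplus0)\bigr)=\det Q\,\det(D_w+A^\tp),
\]
so $\det\Theta_x(z)=\pm z^{\lvert L\rvert}f_x(1/z)/f_x(z)$. If $f(x)>0$, the logarithmic derivative at $z=1$ gives
\[
\tr\bigl(\Theta(x)^\tp\Theta_x'(1)\bigr)=\lvert L\rvert-2f_x'(1)/f(x).
\]
Since $\E_0f_x(z)\equiv1$, the numbers $f_x'(1)$ sum to zero. Those with $f(x)=0$ are nonpositive, because $f_x>0$ on $[0,1)$. So those with $f(x)>0$ have a nonnegative sum.
\end{proof}

By continuity, \eqref{eq:complement} holds at every $w\in\Omega$. The \emph{random matrix of $Q$} is
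\[
K=D_x\oplus\Theta(x)^\tp,\qquad x\text{ drawn from the density }f.
\]
We have $\det(I+QK)=2^mf(x)>0$, so $QK\in\SO(n)$.

\subsection{a determinant inequality}
We prove the following estimate by differentiating an interpolation inequality at an endpoint, a device due to Hirschman \cite{Hirschman57}, applied to an analytic family in the manner of Stein \cite{Stein56}.

\begin{proposition}[determinant inequality]\label{prop:main}
Let $0<r<1$ and $k=1+\lvert L\rvert/m$. Then
\[
\E_f\log\det\bigl(I+Q(D_{r\cdot x}\oplus r\Theta(x)^\tp)\bigr)\ge m\log(1+r^k).
\]
If equality holds, then $k$ is an integer, $f\equiv1$, and $\Theta_x(z)=z^{k-1}\Theta(x)$ for all $x\in\Omega$.
\end{proposition}
\begin{proof}
Let $\wedge M$ be the vector of all minors of an $m\times m$ matrix $M$, including the empty minor. By Cauchy--Binet, $\langle\wedge M,\wedge M'\rangle=\det(I+M^*M')$. Thus $\Xi(x)=\wedge(\sqrt r\,\Theta(x))$ satisfies the hypothesis of Lemma~\ref{lem:schur}. The left side of \eqref{eq:complement} is multi-affine in $w$, so
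\[
\rho(x)=2^{-p}\sum_yT_r(x,y)f(y)\det\bigl(I+r\Theta(y)\Theta(x)^\tp\bigr)=\det\bigl(I+Q(D_{r\cdot x}\oplus r\Theta(x)^\tp)\bigr).
\]

Fix $\gamma\in\mathbb{C}$ and let $\Psi_z(x)=\wedge(\gamma\Theta_x(z))$. A monomial in the Taylor series of $\wedge(\gamma\Theta(w))$ contributes to $\hat\Psi_z(S)$ only if it contains every $w_i$ with $i\in S$. So $z^{-L(S)}\hat\Psi_z(S)$ is holomorphic near the closed disc, and $\sum_S\lVert z^{-L(S)}\hat\Psi_z(S)\rVert^2$ is subharmonic. On the unit circle this sum equals $\E_0\lVert\Psi_z\rVert^2=(1+\lvert\gamma\rvert^2)^m$, because $\Theta_x(z)$ is unitary. The maximum principle and Lemma~\ref{lem:schur} give
\begin{equation}\label{eq:edge}
\E_f\frac{\bigl\lvert\det\bigl(I+\sqrt r\,\gamma\,\Theta(x)^\tp\Theta_x(z)\bigr)\bigr\rvert^2}{\rho(x)}\le(1+\lvert\gamma\rvert^2)^m,\qquad\lvert z\rvert=\sqrt r.
\end{equation}

Put $q=r^k$ and $c(\zeta)=q(r/q)^{\zeta/2}$, and define
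\[
h(\zeta)=\frac{1}{(1+q)^m}\,\E_f\Bigl[\Bigl(\frac{(1+q)^m}{\rho(x)}\Bigr)^{\zeta/2}\det\bigl(I+c(\zeta)\Theta(x)^\tp\Theta_x(r^{\zeta/2})\bigr)\Bigr].
\]
This function is holomorphic near the strip $0\le\operatorname{Re}\zeta\le1$ and bounded on it. On the left edge $\lvert c\rvert=q$ and $\Theta_x(r^{\zeta/2})$ is unitary, so $\lvert h\rvert\le1$. On the right edge $c=\sqrt r\,\gamma$ with $\lvert\gamma\rvert^2=q$, so \eqref{eq:edge} and Cauchy--Schwarz give $\lvert h\rvert\le1$. By the three lines theorem, $\lvert h\rvert\le1$ on the strip. Since $h(0)=1$ and $m\log(r/q)=-\lvert L\rvert\log r$, we obtain
\[
0\ge2h'(0)=m\log(1+q)-\E_f\log\rho+\frac{q\log r}{1+q}\Bigl(\E_f\tr\bigl(\Theta(x)^\tp\Theta_x'(1)\bigr)-\lvert L\rvert\Bigr).
\]
The last term is nonnegative by Lemma~\ref{lem:transfer}, which proves the inequality.

In case of equality, $h'(0)=0$. If $h=1+a\zeta^j+\cdots$ with $a\ne0$ and $j\ge2$, then $\operatorname{Re}h>1$ somewhere in the strip. Hence $h\equiv1$. On the left edge $h$ is a mean of numbers of modulus at most one, so each of them equals one. For $x$ in the support of $f$ and imaginary $\zeta$, this forces $c(\zeta)\Theta(x)^\tp\Theta_x(r^{\zeta/2})=qI$, and then $\rho(x)=(1+q)^m$.

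The first identity reads $\Theta_x(r^{\zeta/2})=r^{(k-1)\zeta/2}\Theta(x)$. By periodicity $k$ is an integer, and $\Theta_x(z)=z^{k-1}\Theta(x)$. Now \eqref{eq:complement} gives $\rho(x)=T_rf(x)(1+q)^m$. So $T_rf=1$ on the support, and $f\equiv1$ by \eqref{eq:zero}.
\end{proof}

\subsection{the sharp bound}
Split the coordinates of $\R^n$ into at least two consecutive blocks, and let $H\subseteq\O(n)$ be the block diagonal subgroup. We call $Q$ \emph{$k$-cyclic} if the blocks can be arranged in groups indexed by $\mathbb{Z}/k$ so that $Q$ maps the span of each group onto the span of the next.

\begin{theorem}[smallest logarithm]\label{thm:matrix}
Let $m$ be the largest block size and put $\beta=\frac{\pi^2}{3}(n-m^2/n)$.
\begin{enumerate}[\upshape(i)]
\item For every $Q\in\O(n)$ there is $K\in H$ with $\det(QK)=1$ and $\En(QK)\le\beta$. The inequality can be made strict unless $m$ divides $n$ and $Q$ is $(n/m)$-cyclic.
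\item If $Q$ is $(n/m)$-cyclic, then $\En(QK)\ge\beta$ for all $K\in H$.
\item There is $Q\in\O(n)$ with $\En(QK)\ge\frac{\pi^2}{3}(n-(2m-1)^2/n)$ for all $K\in H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $k=n/m$. In (ii) the matrix $QK$ is $k$-cyclic, so Lemma~\ref{lem:traces} applies. For (iii) let $Qe_i=e_{i+m}$, with indices modulo $n$. Then $QKe_i$ is a combination of $e_{i+1},\dots,e_{i+2m-1}$. Hence $\tr((QK)^j)=0$ for $1\le j<n/(2m-1)$, and Lemma~\ref{lem:traces} applies again.

For (i), place a largest block last and label it $*$. For the random matrix $K$ of $Q$, Proposition~\ref{prop:main} gives $\E\log\det(I+rQK)\ge m\log(1+r^k)$. Integrating against $dr/r$ and using \eqref{eq:energy}, we get
\begin{equation}\label{eq:mean}
\E\,\En(QK)\le\beta.
\end{equation}

Suppose that no admissible $K$ gives a strict inequality. Let $R=\diag(R_j)_{j\ne*}$ have orthogonal blocks. Then \eqref{eq:mean} is an equality for $Q(R\oplus I)$, and so is Proposition~\ref{prop:main}. Hence $k\ge2$ is an integer and, for every such $R$,
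\begin{equation}\label{eq:rigid}
\tr((AR)^s)=0\quad(s\ge1),\qquad E=0,\qquad CR(AR)^{s-1}B=0\quad(1\le s\ne k-1).
\end{equation}
Draw an arc $j\to l$ whenever the block $Q(l,j)$ is nonzero. The first expression in \eqref{eq:rigid} is a sum over closed walks of length $s$ that avoid $*$. The last is a sum over walks from $*$ to $*$ with $s$ interior vertices, none equal to $*$.

By changing the signs of the $R_j$, we see that the walks visiting a prescribed set of $s$ vertices once each have total contribution zero. A single such walk cannot contribute zero identically. Indeed, its contribution is multilinear in the $R_j$, orthogonal matrices span all square matrices, and suitable rank one matrices $R_j$ make it nonzero.

A shortest cycle avoiding $*$ has no chords, so it would be the only cycle through its vertex set, and its $s$ starting points contribute equally. Hence no cycle avoids $*$. A path in an acyclic digraph is determined by its vertex set, so every cycle through $*$ has length $k$.

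Since $Q$ is invertible, each vertex has an incoming and an outgoing arc. By acyclicity, each $j\ne*$ is therefore joined to $*$ by paths in both directions. All paths from $*$ to $j$ have the same length $a(j)$, since one return path completes each of them to a cycle. With $a(*)=0$, every arc increases $a$ by one modulo $k$. So $Q$ maps the span of each level of $a$ into that of the next, and onto it by counting dimensions. Thus $Q$ is $k$-cyclic.
\end{proof}

\section{Farthest flags with respect to the classical embedding}
Throughout this section $n\ge2N$. For a contraction $A\in\R^{N\times N}$ put $\delta(A)\coloneqq N-\lVert A\rVert^2$. When $A=Y^\tp Y'$, this is the sum of the squared sines of the principal angles between $\V_d$ and $\V'_d$. We show that a positive $\delta$ shortens curves by more than it weakens the determinant inequality.

\subsection{short curves on a Stiefel manifold}
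\begin{proposition}[Stiefel distance]\label{prop:stiefel}
Let $Y,Y'\in\St(N,n)$ and $A=Y^\tp Y'$. Then
\[
\dist_{\St}(Y,Y')^2\le\frac{\pi^2}{3}N-4\Phi(A)-\frac29\,\delta(A).
\]
If $A$ is orthogonal, then $\dist_{\St}(Y,Y')^2=\En(A)$.
\end{proposition}
\begin{proof}
A geodesic satisfies $\ddot Y=-Y\dot Y^\tp\dot Y$ \cite{EAS98}. Its columns therefore stay in the span of those of $Y(0)$ and $\dot Y(0)$, which has dimension at most $2N\le n$. Moreover, two pairs of frames in $\R^n$ with the same $A$ are congruent. So it suffices to bound the distance for some pair with this $A$ in a space of any larger dimension.

We use Egerv\'ary's dilation \cite{Egervary54}. Put $\Delta=(I-A^\tp A)^{1/2}$ and $\Delta_*=(I-AA^\tp)^{1/2}$. For large $l$, define an orthogonal map of $(\R^N)^{l+1}$ by
\[
U(v_0,\dots,v_l)=(Av_0+\Delta_*v_l,\ \Delta v_0-A^\tp v_l,\ v_1,\dots,v_{l-1}).
\]
Let $Y_0$ be the inclusion of slot $0$, so that $Y_0^\tp UY_0=A$. Replacing $U$ by $U\oplus(-1)$ if necessary, write $U=e^X$ with $X$ real, skew-symmetric and of spectral norm at most $\pi$. Then
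\begin{equation}\label{eq:series}
S\coloneqq X^\tp X=\frac{\pi^2}{3}I+2\sum_{j\ge1}\frac{(-1)^j}{j^2}(U^j+U^{-j}),\qquad0\preceq S\preceq\pi^2I.
\end{equation}

We now bend the curve $e^{tX}Y_0$. Put
\[
G=(I-Y_0Y_0^\tp)SY_0,\qquad Z=Y_0G^\tp-GY_0^\tp,\qquad\varphi(t)=2\pi^{-3}\sin\pi t.
\]
The curve $Y(t)=e^{tX}e^{\varphi(t)Z}Y_0$, $0\le t\le1$, joins $Y_0$ to $UY_0$. Let $\varepsilon(s)=\lVert Xe^{sZ}Y_0\rVert^2$. Since $ZY_0=-G$, its squared speed is $\varepsilon(\varphi)+\dot\varphi^2\lVert G\rVert^2$ plus a cross term. The cross term is $\dot\varphi$ times a function of $\varphi$, so it integrates to zero. Also $\varepsilon'(0)=-2\lVert G\rVert^2$ and
\[
\varepsilon''(s)=2\tr\bigl(e^{-sZ}Se^{sZ}(GG^\tp-Y_0G^\tp GY_0^\tp)\bigr)\le2\pi^2\lVert G\rVert^2.
\]
It follows that
\[
\int_0^1\lVert\dot Y\rVert^2dt\le\varepsilon(0)+\lVert G\rVert^2\int_0^1(\dot\varphi^2+\pi^2\varphi^2-2\varphi)\,dt=\varepsilon(0)-\frac{4}{\pi^4}\lVert G\rVert^2.
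\]

For $1\le j<l$, slots $0,1,l$ of $U^jY_0$ are $A^j,\Delta A^{j-1},0$, and those of $U^{-j}Y_0$ are $(A^\tp)^j,0,\Delta_*(A^\tp)^{j-1}$. Let $l\to\infty$ in \eqref{eq:series}. Then $\varepsilon(0)\to\frac{\pi^2}{3}N-4\Phi(A)$, while slots $1$ and $l$ of $G$ tend to $-2\Delta P$ and $-2\Delta_*P^\tp$, where
\[
P=\sum_{j\ge1}\frac{(-A)^{j-1}}{j^2}=\int_0^1(I+sA)^{-1}\log\frac1s\,ds.
\]
If $v=(I+sA)u$, then
\[
(1+s)\langle v,u\rangle-\lVert v\rVert^2\ge s(1-s)\bigl(\lVert u\rVert^2-\langle Au,u\rangle\bigr)\ge0.
\]
Hence $\langle v,Pv\rangle\ge\lVert v\rVert^2\int_0^1\frac{\log(1/s)}{1+s}ds=\frac{\pi^2}{12}\lVert v\rVert^2$, and all singular values of $P$ are at least $\pi^2/12$. As $\lVert\Delta\rVert^2=\lVert\Delta_*\rVert^2=\delta(A)$, we get $\liminf\lVert G\rVert^2\ge\frac{\pi^4}{18}\delta(A)$. This proves the inequality.

If $A$ is orthogonal, the bound equals $\En(A)$, and $Y'=YA$. Let $v_j$ be an orthonormal eigenbasis with $Av_j=e^{i\theta_j}v_j$. For any curve $Y(t)$ from $Y$ to $Y'$, the curve $Y(t)v_j$ joins two points at angle $\lvert\theta_j\rvert$ on the unit sphere of $\mathbb{C}^n$. So $\int_0^1\lVert\dot Y\rVert^2=\sum_j\int_0^1\lVert\dot Yv_j\rVert^2\ge\En(A)$.
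\end{proof}

\subsection{the determinant inequality for contractions}
\begin{lemma}\label{lem:signs}
For every contraction $A\in\R^{N\times N}$ there is $x\in\{\pm1\}^N$ with
\[
4\Phi(AD_x)\ge\max\Bigl\{0,\ \frac{\pi^2}{3N}-\frac{3\pi^2}{5N}\delta(A)\Bigr\}.
\]
\end{lemma}
\begin{proof}
Draw $x$ from the density $f(x)=\det(I+AD_x)$, so that $\det(I+rAD_x)=T_rf(x)$. By \eqref{eq:zero}, $\E_f\Phi(AD_x)\ge0$. Put $a=\lvert\det A\rvert$, and choose $\chi=\pm x_1\cdots x_N$ with $\E_f\chi=a$. Then \eqref{eq:scalar} with $\psi=1+r^N\chi$ gives
\[
\E_f\log T_rf\ge\log(1+r^N)-(1-a)\log\frac{1+r^N}{1-r^N}.
\]
Integrating and combining the two estimates, we get $4\,\E_f\Phi(AD_x)\ge\frac{\pi^2}{3N}-\frac{\pi^2}{N}\min\{1-a,\frac13\}$. Finally, $\min\{1-a,\frac13\}\le\frac35(1-a^2)\le\frac35\delta(A)$.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $N\ge2000\mu$. For every contraction $A\in\R^{N\times N}$ there is $K\in\O(1)^{N-\mu}\times\O(\mu)$ with
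\[
4\Phi(AK)\ge\frac{\pi^2\mu^2}{3N}-\frac15\,\delta(A).
\]
\end{lemma}
\begin{proof}
Fix the orthogonal factors $R_1,R_2$ of a singular value decomposition of $A$, and write $A_\tau=R_1D_\tau R_2$. Given $\sigma\in[0,1]^N$, draw independent signs $\epsilon_i$ with means $\sigma_i$. Then let $K$ be the random matrix of $A_\epsilon\in\O(N)$, with last block of size $\mu$. Define
\[
F(\sigma,\tau)=\E\,\Phi(A_\tau K),\qquad\tau\in[0,1]^N.
\]
We will show that $F(\sigma,\sigma)\ge\frac{\pi^2\mu^2}{12N}-\frac1{20}\sum_i(1-\sigma_i^2)$.

\emph{Step 1: a bound in terms of the number $s$ of entries $\sigma_i<1$.} Say these are the first $s$ entries. Let $\Gamma\in\R^{N\times s}$ have diagonal entries $(1-\sigma_i^2)^{1/2}$ and zeros elsewhere, and put
\[
Q=(R_1\oplus I_s)\begin{bmatrix}D_\sigma&-\Gamma\\\Gamma^\tp&\diag(\sigma_1,\dots,\sigma_s)\end{bmatrix}(R_2\oplus I_s)\in\O(N+s).
\]
For $w\in\{\pm1\}^s$ we have $\sigma_i+(1-\sigma_i^2)w_i/(1+\sigma_iw_i)=w_i$. A Schur complement therefore gives
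\[
\det\bigl(I+Q(M\oplus D_w)\bigr)=\prod_{i\le s}(1+\sigma_iw_i)\cdot\det\bigl(I+A_{(w,1,\dots,1)}M\bigr),\qquad M\in\R^{N\times N}.
\]
Treat the $s$ new coordinates as additional sign variables. By \eqref{eq:complement}, such a polynomial determines both $f$ and the values of $\Theta$ on the support of $f$. So the random matrix of $Q$ is $K\oplus D_w$, with $K$ as above and $w=(\epsilon_1,\dots,\epsilon_s)$. Giving the new coordinates the weight $\ell=2000$ in Proposition~\ref{prop:main}, we get
\[
\E\log\det\bigl(I+Q(rK\oplus r^\ell D_w)\bigr)\ge\mu\log\bigl(1+r^{(N+\ell s)/\mu}\bigr).
\]
The multi-affine function $y\mapsto\det(I+Q(rK\oplus D_y))$ is nonnegative on $\{\pm1\}^s$. So its value at $r^\ell w$ is at most $(1+r^\ell)^s$ times its value at $0$, which is $\det(I+rA_\sigma K)$. Integration gives
\begin{equation}\label{eq:rank}
F(\sigma,\sigma)\ge\frac{\pi^2}{12}\Bigl(\frac{\mu^2}{N+\ell s}-\frac s\ell\Bigr)\ge\frac{\pi^2}{12}\Bigl(\frac{\mu^2}{N}-\frac{\mu^2\ell s}{N^2}-\frac s\ell\Bigr)\ge\frac{\pi^2\mu^2}{12N}-\frac{s}{1200}.
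\end{equation}

\emph{Step 2: rounding the entries close to one.} Fix $i$, $K$ and the other entries of $\tau$. Then $\det(I+zA_\tau K)$ is affine in $\tau_i$, and is nonzero for complex $\lvert z\rvert<1$ and $\lvert\tau_i\rvert\le1$. Writing it as $\alpha(z)(1+\eta(z)\tau_i)$, we see that $\lvert\eta\rvert<1$ and $\eta(0)=0$. The Schwarz lemma gives $-r\le\eta(r)\le r$. Hence $\Phi(A_\tau K)$ is concave in $\tau_i$, and
\[
\frac{\log(1-\tau_i)}{\tau_i}\le\frac{\partial}{\partial\tau_i}\Phi(A_\tau K)\le\frac{\log(1+\tau_i)}{\tau_i},\qquad0<\tau_i<1.
\]
Put $b=0.98$. As $K$ varies, the increment of $\Phi(A_\tau K)$ from $\tau_i=b$ to $\tau_i=1$ stays in an interval of length
\[
\omega=\int_b^1\log\frac{1+t}{1-t}\,\frac{dt}{t}\le\frac{1+\log100}{49}<0.1144.
\]

Suppose $\sigma_i=(1-\theta)+\theta b$ with $0\le\theta\le1$. Let $F_{u,v}$ be the value of $F$ when the $i$-th entries of its two arguments are $u,v$ and all other entries are those of $\sigma$. It is affine in $u$ and concave in $v$, so
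\[
F(\sigma,\sigma)\ge(1-\theta)F_{1,1}+\theta F_{b,b}-\theta(1-\theta)\bigl[(F_{1,1}-F_{1,b})-(F_{b,1}-F_{b,b})\bigr].
\]
The bracket compares the means of the above increment under two laws of $K$ at total variation distance at most $(1-b)/2$. So it is at most $\omega(1-b)/2$. Thus rounding $\sigma_i$ to $b$ with probability $\theta=50(1-\sigma_i)$, and to $1$ otherwise, costs at most $\omega(1-\sigma_i)/2$.

Round all entries in $[b,1]$ in turn, and then apply \eqref{eq:rank}. Each such entry costs in total at most
\[
\Bigl(0.0572+\frac{50}{1200}\Bigr)(1-\sigma_i)\le0.099(1-\sigma_i)\le\frac{1-\sigma_i^2}{20}.
\]
An entry $\sigma_i<b$ costs $1/1200<(1-\sigma_i^2)/20$.
\end{proof}

\subsection{the diameter}
\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Put $A=Y^\tp Y'$ and $\delta=\delta(A)$. By \eqref{eq:dist} and Proposition~\ref{prop:stiefel},
\begin{equation}\label{eq:final}
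\dist(\f,\f')^2\le\frac{\pi^2}{3}N-4\max_{K\in H_d}\Phi(AK)-\frac29\,\delta,
\end{equation}
and $\dist(\f,\f')^2=\min_{K\in H_d}\En(AK)$ when $\delta=0$. The upper bound in (i) follows from Lemma~\ref{lem:signs}. The lower bound is trivial for $d=1$. Otherwise it follows from Theorem~\ref{thm:matrix}(iii), applied to $H_d\subseteq\O(N)$.

For (ii), order the first $d$ blocks so that a largest one is last, and insert Lemma~\ref{lem:blocks} or Lemma~\ref{lem:signs} into \eqref{eq:final}. We have $\frac15<\frac29$, and $\frac{3\pi^2}{5N}<\frac29$ for $N\ge27$. So the asserted bound holds, and it is strict if $\delta>0$. If $\delta=0$, then $Y'=YA$, and by Theorem~\ref{thm:matrix} equality holds exactly when $A$ is $(N/\mu)$-cyclic. This is the stated shift condition.
\end{proof}

The case $d=2$ shows that (ii) needs some lower bound on $N/\mu$. On $\Flag(1,2;n)$ the formula would give $\pi^2/2$. Take $Y=[e_1,e_2]$ and $Y'=[e_2,e_3]$. Each column must turn through $\pi/2$, so a curve of energy $\pi^2/2$ would have columns $e_1\cos\frac{\pi t}2\pm e_2\sin\frac{\pi t}2$ and $e_2\cos\frac{\pi t}2\pm e_3\sin\frac{\pi t}2$. These are not orthogonal, and so $\diam^2>\pi^2/2$.

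\section{Farthest flags with respect to the modified embedding}
\begin{proof}[Proof of Theorem~\ref{thm:modified}]
Let $Q=V^\tp V'$. It is $k$-cyclic exactly when $(\W'_j)_{j=1}^{d+1}$ is a $k$-shift of $(\W_j)_{j=1}^{d+1}$. So (i) follows from \eqref{eq:tdist} and Theorem~\ref{thm:matrix}.

In (ii) we have $m=n-N$. Let $K$ be the random matrix of $Q$ with $p=N$, so that $A=Y^\tp Y'$. On the support of $f$ we have $\Theta(x)=E-C(D_x+A)^{-1}B$. If two points $x,y$ of the support differ in $j$ places, then $\Theta(x)-\Theta(y)$ has rank at most $j$. With $t=(1-r)/(1+r)$, this gives
\[
\det\bigl(I+r\Theta(y)\Theta(x)^\tp\bigr)\ge(1+r)^mt^j,\qquad\text{while}\quad T_r(x,y)=(1+r)^Nt^j.
\]
For $s=2r/(1+r^2)$ we have $T_s(x,y)=(1+s)^Nt^{2j}$. The formula for $\rho$ in the proof of Proposition~\ref{prop:main} therefore yields
\[
\det(I+rQK)\ge(1+r)^{m-N}(1+r^2)^N\,T_sf(x).
\]
By \eqref{eq:zero}, $\E\,\Phi(QK)\ge\frac{\pi^2}{12}(m-N/2)$, that is, $\E\,\En(QK)\le\pi^2N/2$.

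Suppose $\tdist(\f,\f')^2=\pi^2N/2$. Then all these inequalities are equalities. So $f\equiv1$, and the eigenvalues of $U=QK$ lie in $\{1,i,-i\}$. The first fact makes $AD_x$ nilpotent. The second gives $U+U^\tp\succeq0$, so its corner $AD_x+(AD_x)^\tp$ is positive semidefinite with trace zero. Thus $AD_x$ is both skew-symmetric and nilpotent. Hence $A=0$, which means $\V'_d\perp\V_d$.

Conversely, let $\V'_d\perp\V_d$. The squared speed of a curve of flags is at least twice that of the curve $\V_d$ in $\Gr(N,n)$, taken with the metric whose distance is the norm of the vector of principal angles \cite{Wong67}. Hence $\tdist(\f,\f')^2\ge2N(\pi/2)^2$.
\end{proof}

Since $\tilde g^e$ is symmetric in the blocks, part (ii) gives $\tdiam{}^2=\pi^2(n-m)/2$ whenever $m\ge n/2$. Part (i) has the following consequence.

\begin{corollary}
If all $d+1$ blocks have the same size, then $\tdiam{}^2=\frac{\pi^2}{3}n\bigl(1-(d+1)^{-2}\bigr)$. In particular, the manifold of real complete flags has $\tdiam{}^2=\frac{\pi^2}{3}(n-1/n)$. In general, deciding whether $\tdiam{}^2=\frac{\pi^2}{3}(n-m^2/n)$ is NP-complete, even if the block sizes are written in unary.
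\end{corollary}
\begin{proof}
Equality holds if and only if the block sizes can be split into groups of sum $m$. For hardness, take an instance of the strongly NP-complete problem \textsc{3-Partition} \cite{GJ79}, with target sum $m$ and all numbers strictly between $m/4$ and $m/2$. Use these numbers as block sizes, and add one block of size $m$.
\end{proof}

We again take $d=2$ as an illustration. The manifold $\Flag(m,2m;3m)$ has $\tdiam{}^2=8\pi^2m/9$. The flag $(\W_1,\W_2,\W_3)$ has exactly two farthest points, namely $(\W_2,\W_3,\W_1)$ and $(\W_3,\W_1,\W_2)$. By contrast, $\Flag(5,10;200)$ has $\tdiam{}^2=5\pi^2$, and the points farthest from a given flag form a copy of $\Flag(5,10;190)$.

\section{The comparison of the two diameters}
Let $m_1=\dots=m_d$ with $d\ge2$, and let $n\ge2N$. The two extremal configurations are at the following squared distances.
\[
\begin{array}{l|cc}
&\dist^2&\tdist{}^2\\\hline
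\rule{0pt}{3ex}\V'_d\perp\V_d&\pi^2N/4&\pi^2N/2\\[1ex]
(\W'_j)_{j=1}^d\text{ a $d$-shift of }(\W_j)_{j=1}^d&\frac{\pi^2}{3}N(1-d^{-2})&\frac{\pi^2}{3}N(1-d^{-2})
\end{array}
\]
For the first entry, each column must turn through $\pi/2$, and $Y\cos\frac{\pi t}2+Y'\sin\frac{\pi t}2$ achieves this. The second row follows from Theorem~\ref{thm:matrix} in $\O(N)$, Proposition~\ref{prop:stiefel} and $g^e\le\tilde g^e$.

In both rows $\W'_j\perp\W_j$ for all $j\le d$, so the ambient product $\prod_{j\le d}\Gr(m_j,n)$ assigns them the same distance. The shift is farther inside the flag manifold because the $\W_j$ must stay orthogonal on the way. The redundant factor charges only for moving $\V_d$, and this is enough to reverse the order. For arbitrary block sizes with $n\ge2N$, the two theorems give $\tdiam/\diam\to\sqrt{3/2}$ as $N/\mu\to\infty$.

We have not tried to optimize the thresholds $27$ and $2000$, and we have not treated the classical embedding for $n<2N$. When the required shift does not exist and Theorem~\ref{thm:modified}(ii) does not apply, we obtain only the two-sided estimates stated in the introduction.

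\begin{thebibliography}{99}
\bibitem{AC06} A.~Agrachev and T.~Chambrion, \emph{An estimation of the controllability time for single-input systems on compact Lie groups}, ESAIM Control Optim. Calc. Var. \textbf{12} (2006), 409--441.
\bibitem{Biborski26} I.~Biborski, \emph{A constructive Cayley representation of orthogonal matrices and applications to optimization}, arXiv:2601.16271.
\bibitem{EAS98} A.~Edelman, T.~A.~Arias, and S.~T.~Smith, \emph{The geometry of algorithms with orthogonality constraints}, SIAM J. Matrix Anal. Appl. \textbf{20} (1998), 303--353.
\bibitem{Egervary54} E.~Egerv\'ary, \emph{On the contractive linear transformations of $n$-dimensional vector space}, Acta Sci. Math. (Szeged) \textbf{15} (1954), 178--182.
\bibitem{GJ79} M.~R.~Garey and D.~S.~Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{Hirschman57} I.~I.~Hirschman, \emph{A note on entropy}, Amer. J. Math. \textbf{79} (1957), 152--156.
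\bibitem{Kahan06} W.~Kahan, \emph{Is there a small skew Cayley transform with zero diagonal?}, Linear Algebra Appl. \textbf{417} (2006), 335--341.
\bibitem{LLY22} Z.~Lai, L.-H.~Lim, and K.~Ye, \emph{Simpler flag optimization}, arXiv:2212.00212.
\bibitem{LM16} T.~Leinster and M.~W.~Meckes, \emph{Maximizing diversity in biology and beyond}, arXiv:1512.06314.
\bibitem{NMBHS22} M.~Naseri, C.~Macchiavello, D.~Bru\ss, P.~Horodecki, and A.~Streltsov, \emph{Quantum speed limits for change of basis}, arXiv:2212.12352.
\bibitem{ODorney14} E.~O'Dorney, \emph{Minimizing the Cayley transform of an orthogonal matrix by multiplying by signature matrices}, Linear Algebra Appl. \textbf{448} (2014), 97--103.
\bibitem{RP23} D.~Rabenoro and X.~Pennec, \emph{Effective formulas for the geometry of normal homogeneous spaces. Application to flag manifolds}, arXiv:2302.14810.
\bibitem{Stein56} E.~M.~Stein, \emph{Interpolation of linear operators}, Trans. Amer. Math. Soc. \textbf{83} (1956), 482--492.
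\bibitem{Wong67} Y.-C.~Wong, \emph{Differential geometry of Grassmann manifolds}, Proc. Nat. Acad. Sci. U.S.A. \textbf{57} (1967), 589--594.
\bibitem{YWL19} K.~Ye, K.~S.-W.~Wong, and L.-H.~Lim, \emph{Optimization on flag manifolds}, arXiv:1907.00949.
\end{thebibliography}
\end{document}
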